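# Stability of Probabilistic Chemical Reaction Networks: A Cycle Condition on Recycling Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A chemical computer can only hold its stable steady states. The steady states of the chemical reaction networks (CRNs) of Napp and Adams encode fixed points of belief propagation (BP), and Montes and Sergeant-Perthuis showed that this remains true when each message is recycled at its own rate. However, BP fixed points include the saddles of the Bethe free energy, and Heskes' theorem, which excludes stable saddles, assumes a common rate. We determine exactly which rates keep this guarantee. On any connected factor graph with at least two independent cycles, stable steady states are Bethe minima for all models if and only if every cycle carries the same multiset of rates in its two directions. Any violation, however small, admits stable saddles of every positive even Morse index. The same criterion holds for BP with message-dependent damping.

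## 1. Introduction

Loopy belief propagation is usually justified in two steps. Its fixed points are the critical points of the Bethe free energy (Yedidia et al., 2000), and its *stable* fixed points are local minima (Heskes, 2002; Watanabe & Fukumizu, 2011). The second step is what makes a converged run the solution of an optimization problem. A chemical implementation needs both steps.

**Inference with CRNs.** Napp & Adams (2013) represent each message by a bundle of species. Catalysis fills the bundle, and recycling empties it at a rate shared by the whole network. Montes & Sergeant-Perthuis (2026) axiomatize these networks and reduce them using the SP–B retractions of Sergeant-Perthuis & Boitel (2025). Their recycling condition (R1) gives each bundle $B$ its own rate $\rho_B$. This is realistic, since distinct molecules rarely decay at identical rates, and it does not affect the fixed-point equations. It does affect stability. We therefore ask: *for which recycling rates does the network still minimize the Bethe free energy?*

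**Contributions.** We answer this question for every connected factor graph and every vector of rates. We give: (1) a description of the steady states above a BP fixed point, which reduces their stability to a matrix depending only on the beliefs and the recycling rates (Theorem 4.1); (2) a cycle condition (R2) under which each negative direction of the Bethe Hessian forces a positive eigenvalue of the kinetics (Theorem 5.3); (3) for each rate vector violating (R2) on a graph with at least two independent cycles, stable saddles of every positive even index (Theorem 6.3); and (4) the same classification for discrete-time damped BP (Corollary 6.4). Most of the work is in (3), because the graph and the rates are prescribed and only the model can be chosen.

Condition (R2) resembles the Kolmogorov and Wegscheider conditions for detailed balance, but it is stronger. Those conditions equate the *products* of the rates in the two directions of a cycle. Here every symmetric function of the rates must agree.

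## 2. Main Results

Call the rates $\rho$ *cycle-balanced* if, on every cycle of the factor graph $G$, the rates in one direction are a permutation of the rates in the other. Let $\beta_1$ be the number of independent cycles of $G$. Let $\operatorname{Ind}(G,\rho)$ be the set of Morse indices of the Bethe free energy at stable positive steady states, taken over all finite state spaces, positive tables, production constants and conserved totals.

**Theorem 2.1 (Classification of recycling rates).** *For every connected factor graph $G$ and all positive rates $\rho$,*

$$
\operatorname{Ind}(G,\rho)=
\begin{cases}
\{0\} & \text{if } \beta_1\le 1 \text{ or } \rho \text{ is cycle-balanced},\\
\{0,2,4,\dots\} & \text{otherwise.}
\end{cases}
$$

*The critical points that occur are nondegenerate. In the first case they are therefore strict local minima.*

**Design rules.** For $\beta_1\ge2$, the theorem sorts the natural choices of rates as follows.

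| Recycling rates | Stable saddles for some model? |
|---|---|
| One common rate (Napp–Adams) | No |
| Determined by the sending node, or by the receiving node | No |
| Equal in the two directions of each edge | No |
| Equal products but different multisets on some cycle | Yes |
| Almost every $\rho$, including those near a common rate | Yes |

**Mechanism.** With balanced rates, the linearized kinetics is governed by a family of Hermitian matrices indexed by the growth rate. At a saddle this family must change inertia, which produces a growing mode. An imbalance lets a factor of the characteristic function take complex values, so it can pass from negative to positive by going around zero. We build models so close to degeneracy that an arbitrarily weak imbalance suffices. Example C.2 shows the effect with five three-state variables.

## 3. Background

**Factor graphs.** Let $G$ be a finite connected bipartite graph with variable nodes $i$ and factor nodes $j$. A *model* on $G$ consists of finite state spaces $E_i$ and tables $\psi_j:\prod_{i\in j}E_i\to(0,\infty)$. A *bundle* $B=(u\to v)$ is a directed edge, and $\bar B$ is its reverse. Its catalytic neighbors are $\operatorname{Cat}(u\to v)=\{w\to u: w\ne v\}$.

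**Belief propagation.** A bundle with variable endpoint $i$ carries a positive function $x_B$ on $E_i$, with sum $|x_B|$. The updates are

$$
\Phi_{j\to i}(x)(a_i)=\sum_{a_{j\setminus i}}\psi_j(a_j)\prod_{i'\in j\setminus i}x_{i'\to j}(a_{i'}),
\qquad
\Phi_{i\to j}(x)=\prod_{j'\ni i,\ j'\ne j}x_{j'\to i}.
$$

Put $\hat\Phi_B=\Phi_B/|\Phi_B|$. A *BP fixed point* is a solution of $m=\hat\Phi(m)$. Its beliefs are $b_i\propto\prod_{j\ni i}m_{j\to i}$ and $b_j\propto\psi_j\prod_{i\in j}m_{i\to j}$. They form a critical point of the Bethe free energy

$$
F(b)=\sum_j\mathbb E_{b_j}\log\frac{b_j}{\psi_j}-\sum_i(\deg i-1)\,\mathbb E_{b_i}\log b_i
$$

on the set of locally consistent beliefs. The *index* $\operatorname{ind}(m)$ is the number of negative eigenvalues of the Hessian of $F$ on that set.

**Chemical reaction networks.** Each bundle has a zero species $B_0$ and one coordinate species per state. Each monomial of $\Phi_B$ gives a catalyzed reaction turning $B_0$ into a coordinate species. By (R1), the coordinate species return to $B_0$ at rate $\rho_B$. The total $T_B=[B_0]+|x_B|$ is conserved, so the mass-action equations are

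$$
\dot x_B=\kappa_B\,(T_B-|x_B|)\,\Phi_B(x)-\rho_Bx_B, \tag{1}
$$

with production constants $\kappa_B>0$. A matrix is *Hurwitz* if all its eigenvalues have negative real part. A steady state is *stable* if the Jacobian of (1) there is Hurwitz.

## 4. Steady States above a BP Fixed Point

### 4.1 Linearized messages

Fix a BP fixed point $m$. Let $H_i\subset L^2(b_i)$ be the complex functions of mean zero. Let $\mathcal H$ be the orthogonal sum of one copy of $H_i$ for each bundle at $i$, over all $i$. Define

$$
C^j_{ii'}f=\mathbb E_{b_j}[f(a_{i'})\mid a_i].
$$

In logarithmic coordinates modulo constants, the derivative of $\hat\Phi$ at $m$ is the operator

$$
(Mf)_{j\to i}=\sum_{i'\in j\setminus i}C^j_{ii'}f_{i'\to j},
\qquad
(Mf)_{i\to j}=\sum_{j'\ni i,\ j'\ne j}f_{j'\to i}.
$$

Put $R=\operatorname{diag}(\rho_B)$ and

$$
g_B(\lambda)=\frac{\rho_B}{\rho_B+\lambda},
\qquad
\Delta(\lambda)=\det\bigl(I-\operatorname{diag}(g_B)\,M\bigr).
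$$

The characteristic polynomial of $R(M-I)$ is $\det(\lambda I+R)\,\Delta(\lambda)$. So $R(M-I)$ is Hurwitz exactly when $\Delta$ has no zero in $\mathcal U=\{\operatorname{Re}\lambda\ge0\}$.

### 4.2 Bundle masses

**Theorem 4.1 (Lifting a fixed point).** *For a BP fixed point $m$, put $c_B=\rho_B/(\kappa_BT_B|\Phi_B(m)|)$.*

1. *The positive steady states of (1) are the points $x_B=m_B/z_B$, where $m$ is a BP fixed point and $z>0$ solves*
$$
z_B=T_B^{-1}+c_B\prod_{Q\in\operatorname{Cat}(B)}z_Q. \tag{2}
$$
2. *At each of them, the spectrum of the Jacobian contains that of $R(M-I)$. At most one steady state above $m$ is stable.*
3. *If $R(M-I)$ is Hurwitz and all $\kappa_B$ are large enough, there is a stable steady state above $m$.*

**Remark 4.2.** At fixed totals, (2) may have no solution or several (Example C.1). The bijection between steady states and fixed points in Montes & Sergeant-Perthuis (2026) should therefore be read up to bundlewise rescaling, with the totals left free.

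## 5. The Cycle Condition

**(R2) Cycle balance.** For every simple cycle $\gamma$ of $G$, with either orientation, the multisets $\{\rho_B\}_{B\in\gamma}$ and $\{\rho_{\bar B}\}_{B\in\gamma}$ are equal.

**Definition 5.1 (Order of imbalance).** For $l\ge1$, let

$$
\delta_l(\gamma)=\sum_{B\in\gamma}\bigl(\rho_B^{-l}-\rho_{\bar B}^{-l}\bigr).
$$

By Newton's identities, (R2) holds exactly when all $\delta_l(\gamma)$ vanish. Otherwise, the *order of imbalance* is the least $k$ such that $\delta_k(\gamma)\ne0$ for some $\gamma$.

Each $\delta_l$ is linear on the cycle space, so (R2) can be checked on $\beta_1$ fundamental cycles. Order $1$ means that the mean lifetimes $1/\rho_B$ have different sums in the two directions of some cycle. Higher orders also occur: the lifetimes $\{1,4,6,7\}$ and $\{2,3,5,8\}$ first differ at $l=3$.

Let $\sigma$ be the involution of $\mathcal H$ that exchanges $B$ and $\bar B$. For a Hermitian operator on a space of dimension $2N$, define its *excess*, written $\operatorname{ex}$, as the number of negative eigenvalues minus $N$.

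**Lemma 5.2 (Index in message coordinates).** *The operator $\sigma(I-M)$ is Hermitian. Its nullity equals that of the Hessian of $F$, and its excess equals $\operatorname{ind}(m)$.*

**Theorem 5.3 (Balanced rates).** *Under (R2), $R(M-I)$ has at least $\operatorname{ind}(m)$ positive real eigenvalues, counted with algebraic multiplicity.*

## 6. Unbalanced Rates and Stable Saddles

### 6.1 Reduction to four ports

Suppose $\beta_1\ge2$. Choose a spanning tree and two edges $e_1,e_2$ outside it, called the *chords*. Label the two ends of $e_s$ by $X_s$ and $Y_s$, in either order. These four labels are the *ports*.

For a port $\alpha$, let $v(\alpha)$ be its node and $\alpha'$ the other end of its chord. For $\alpha\neq\beta$, let $g_{\alpha\beta}$ be the product of the $g_B$ along the tree path from $v(\beta)$ to $v(\alpha)$, followed by the bundle $v(\alpha)\to v(\alpha')$.

Let $\mu$ be a strictly positive law of four random variables $\zeta_\alpha$, each uniform on a finite set $E$. Let $H_E$ be the space of mean-zero complex functions on $E$. Define a Hermitian operator $K$ on $H_E^4$ by

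$$
K_{\alpha\beta}f=\mathbb E_\mu[f(\zeta_\beta)\mid\zeta_\alpha]\quad(\alpha\ne\beta),
\qquad K_{\alpha\alpha}=0.
$$

On $H_E^4$, let $\sigma$ exchange $\alpha$ and $\alpha'$.

**Lemma 6.1 (Four-port realization).** *There is a model on $G$, with all state spaces equal to $E^4$, that has a BP fixed point $m$ satisfying*

$$
\Delta(\lambda)=\det\bigl(I-\sigma\,(g_{\alpha\beta}K_{\alpha\beta})_{\alpha,\beta}\bigr),
\qquad
\operatorname{ind}(m)=\operatorname{ex}(\sigma-K).
$$

### 6.2 Construction of the saddles

With an imbalance of order $k$, the first $k$ Taylor coefficients of the relevant factor of $\Delta$ are forced to be real. The next lemma shows that making the following two coefficients complex is enough.

**Lemma 6.2.** *Let $k\ge1$ and $N\ge k+2$. There is a polynomial $P(z)=\sum_{l=0}^Np_lz^l$ with all zeros in the open left half-plane, such that $p_0<0<p_N$ and $p_l$ is real for $l\notin\{k,k+1\}$.*

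**Theorem 6.3 (Unbalanced rates).** *Let $\beta_1\ge2$, let $\rho$ have order of imbalance $k$, and let $r\ge1$. There is a model on $G$, with $5^{4r(k+2)}$ states per variable, that has a nondegenerate BP fixed point of index $2r$ at which $R(M-I)$ is Hurwitz.*

Almost every $\rho$ has $k=1$. For these rates, the number of states depends neither on the graph nor on the size of the imbalance.

### 6.3 Damping and reduction

**Corollary 6.4 (Message-dependent damping).** *If all $\rho_B\in(0,1)$, then Theorem 2.1 also holds for the iteration*

$$
m_B\leftarrow(1-\rho_B)\,m_B+\rho_B\,\hat\Phi_B(m),
$$

*where stable means that the Jacobian has spectral radius below $1$.*

**Remark 6.5.** An SP–B retraction deletes a node of degree one, and the induced CRN reduction keeps the surviving recycling rates. No cycle is changed. By Theorem 2.1, $\operatorname{Ind}(G,\rho)$ is therefore invariant under these reductions, and (R2) can be checked on the core.

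## Future Work

We have not optimized the state spaces in Theorem 6.3. It remains open which rates exclude stable saddles when the number of states is fixed, for instance with binary variables. Our results are also local. We do not know whether every unbalanced rate vector admits a model whose *only* stable positive steady state is a saddle.

## A. Earlier Work and Scope

The closest result is due to Watanabe & Fukumizu (2011). They show that a fixed point is a local minimum whenever the BP Jacobian has no eigenvalue in $[1,\infty)$. This covers any common damping, and the equal-rate case of Theorem 2.1 is essentially theirs. Lemma 5.2 is an inertia version of their Bethe–zeta formula. Counting real eigenvalues along a family of Bethe Hessians also appears in Saade et al. (2014). Recent work on the set of fixed points (Watanabe, 2026) concerns properties that do not depend on rates.

Martin et al. (2011) separate the scale of a message from its direction and express the Jacobian through conditional beliefs. Equation (2) is a monotone polynomial system, and our convexity argument for it is standard (Etessami & Yannakakis, 2009). In mechanics, gyroscopic forces can stabilize saddles of even index, an observation going back to Kelvin, and indefinite damping can make the stability exponential (Udwadia, 2020). There the forces are chosen to suit the potential, whereas here the asymmetry is prescribed. To our knowledge, condition (R2) and its necessity are new.

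The order of quantifiers matters: the model in Theorem 6.3 depends on $\rho$. A given saddle of a given model stays unstable under sufficiently small departures from (R2).

## B. Proofs of Lemmas and Theorems

### Proof of Theorem 4.1

Put $y_B=|x_B|$, $m_B=x_B/y_B$ and

$$
\pi_B=\kappa_B(T_B-y_B)\,|\Phi_B(m)|\prod_{Q\in\operatorname{Cat}(B)}y_Q.
$$

By multilinearity, (1) becomes

$$
\dot y_B=\pi_B-\rho_By_B,
\qquad
\dot m_B=\frac{\pi_B}{y_B}\bigl(\hat\Phi_B(m)-m_B\bigr).
$$

Setting both sides to zero, with $z=1/y$, gives part 1. At a steady state, $\pi_B/y_B=\rho_B$ and $\partial\dot m/\partial y=0$. The Jacobian is thus block triangular, and one diagonal block is $R(M-I)$.

For the other block, write (2) as $v=\Theta(v)$, where $v=\log z$ and

$$
\Theta_B(v)=\log\Bigl(T_B^{-1}+c_B\exp\sum_{Q\in\operatorname{Cat}(B)}v_Q\Bigr).
$$

Each $\Theta_B$ is nondecreasing and convex. At a solution, the nonzero entries in row $B$ of $\Theta'(v)$ equal $\theta_B=1-y_B/T_B$. In the coordinates $\log y$, the second block is $\operatorname{diag}(\rho_B/\theta_B)\,(\Theta'(v)-I)$. By Perron–Frobenius theory, it is Hurwitz exactly when $\Theta'(v)$ has spectral radius below $1$.

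Iterating (2) from $z_B=1/T_B$ gives a nondecreasing sequence, bounded by any positive supersolution. If a supersolution exists, the limit is the least solution $v^*$. For any other solution $v$, convexity gives

$$
\Theta'(v)(v-v^*)\ge v-v^*\ge0.
$$

The spectral radius at $v$ is then at least $1$, which proves part 2.

For large $\kappa_B$, the point $v^\circ_B=\log(2/T_B)$ satisfies $\Theta(v^\circ)<v^\circ$. Hence $v^*$ exists and $w=v^\circ-v^*$ is strictly positive. Convexity gives $\Theta'(v^*)w\le\Theta(v^\circ)-v^*<w$. The spectral radius at $v^*$ is below $1$, which proves part 3. ∎

### Proof of Lemma 5.2

Let $\mathcal K=\bigoplus_{\{i,j\}}H_i$, with one summand per undirected edge. Let $L:\bigoplus_iH_i\to\mathcal K$ copy a function to all edges at its variable. Let $C$ be block diagonal over the factors, with blocks $(C^j_{ii'})_{i,i'\in j}$. Then

$$
\langle f,Cf\rangle=\sum_j\mathbb E_{b_j}\Bigl|\sum_{i\in j}f_{ij}(a_i)\Bigr|^2,
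$$

so $C$ is positive definite because $b_j>0$.

A tangent vector to the consistent beliefs has the form $(b_j\eta_j,\,b_i\xi_i)$, with mean-zero functions satisfying $\mathbb E_{b_j}[\eta_j\mid a_i]=\xi_i$. On this vector the Hessian is

$$
\sum_j\|\eta_j\|^2-\sum_i(\deg i-1)\|\xi_i\|^2.
$$

Decompose $\eta_j=\sum_{i\in j}f_{ij}(a_i)+\eta_j^\perp$ orthogonally. The constraint becomes $Cf=L\xi$, and $\eta^\perp$ is free. The Hessian is therefore the direct sum of a positive definite form and

$$
\mathsf H=I-L^*L+L^*C^{-1}L.
$$

Write an element of $\mathcal H$ as $(p,q)\in\mathcal K^2$, where $p$ collects the variable-to-factor components. Then $\sigma M=(C-I)\oplus(LL^*-I)$, which is Hermitian. The form of $\sigma(I-M)$ is

$$
\mathcal Q(p,q)=\|p+q\|^2-\langle p,Cp\rangle-\|L^*q\|^2.
$$

Completing squares gives

$$
\mathcal Q(p,q)+\|\xi-L^*q\|^2
=\|p+q-L\xi\|^2-\|C^{1/2}p-C^{-1/2}L\xi\|^2+\langle\xi,\mathsf H\xi\rangle .
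$$

By Sylvester's law of inertia, $\mathcal Q$ and $\mathsf H$ have the same nullity, and $\mathcal Q$ has $\dim\mathcal K$ more negative directions than $\mathsf H$. ∎

### Proof of Theorem 5.3

For $\lambda\ge0$, put $\hat g_B=\sqrt{g_Bg_{\bar B}}$ and $\hat g=\operatorname{diag}(\hat g_B)$. By (R2), the antisymmetric edge function $\log(g_B/\hat g_B)$ sums to zero around every cycle. Hence there are numbers $h_v>0$ with

$$
g_{u\to v}=\hat g_{u\to v}\,h_v/h_u.
$$

Rescaling each component $u\to v$ by $h_v$ shows that $\Delta(\lambda)=\det(I-\hat gM)$.

Since $\hat g$ commutes with $\sigma$, the operators $\mathcal Q_\lambda=\sigma(\hat g^{-1}-M)$ form an analytic Hermitian family. Their determinant is $\Delta$ times a nonvanishing function. By Lemma 5.2, $\operatorname{ex}\mathcal Q_\lambda\ge\operatorname{ind}(m)$ for small $\lambda>0$. As $\lambda\to\infty$, we have $\hat g^{1/2}\mathcal Q_\lambda\hat g^{1/2}\to\sigma$, so the excess is eventually $0$.

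The excess changes only at zeros of $\Delta$. Across such a zero it changes by at most the nullity of $\mathcal Q_\lambda$, which is at most the order of the zero. ∎

### Proof of Lemma 6.1

**The model.** Let $N(a,a')=(1-\epsilon)\mathbf 1_{a=a'}+\epsilon/|E|$. Give every node $v$, variable or factor, a tuple $a_v=(a_v^\alpha)_\alpha\in E^4$. Give the edges the following weights:

- a tree edge $uv$ has weight $\prod_\alpha N(a_u^\alpha,a_v^\alpha)$;
- a chord with ends $\alpha,\alpha'$ has weight $N\bigl(a^\alpha_{v(\alpha)},a^{\alpha'}_{v(\alpha')}\bigr)$;
- every other edge has weight $1$.

Choose a root factor $j_0$. Let $l_\alpha$ be the tree distance from $j_0$ to $v(\alpha)$, increased by $1$ if $v(\alpha)$ is a factor. Give $j_0$ the weight

$$
\nu=\Bigl(\bigotimes_\alpha N^{-l_\alpha}\Bigr)\mu,
$$

which is positive for small $\epsilon>0$. Define $\psi_j$ by multiplying the weights at $j$ and summing over the tuple of $j$. These tables are strictly positive.

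**The fixed point.** Consider a chord $\{i,j\}$ with port $\alpha$ at the variable $i$. The table $\psi_j$ depends on $a_i$ only through $a_i^\alpha$. Cut the chord by replacing this argument with a new leaf variable $\zeta_{\alpha'}$, and put $\zeta_\alpha=a_i^\alpha$. Delete the edges of weight $1$.

The result is a tree model in which the four coordinates evolve independently from the root under $N$. Hence $(\zeta_\alpha)_\alpha$ has law $\mu$. BP is exact on a tree, so positive inputs $u_\beta$ at the ports produce at port $\alpha$ an output proportional to

$$
\mathbb E_\mu\Bigl[\prod_{\beta\ne\alpha}u_\beta(\zeta_\beta)\Bigm|\zeta_\alpha\Bigr]. \tag{3}
$$

At a variable end, this output is the $a_i^\alpha$-marginal of the message $i\to j$, which is all that $\psi_j$ uses. Constant inputs give constant outputs. They therefore define a BP fixed point $m$ on $G$. At this point, the logarithmic derivative of (3) with respect to $u_\beta$ is $K_{\alpha\beta}$.

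**Elimination.** In each of the four chord bundles, take the subspace of $H_i$ consisting of functions of the port coordinate $a_i^\alpha$. These subspaces form a $\sigma$-invariant space $\mathcal P\cong H_E^4$. Index its components by the port that the bundle enters. On a chord, $m_{i\to j}=b_i$, so the logarithmic derivative of marginalization is the orthogonal projection onto this subspace.

On an edge $\{i,j\}$ outside the tree, the $\mathcal P^\perp$-part of $i\to j$ affects no message, and no message affects the $\mathcal P^\perp$-part of $j\to i$. Non-backtracking walks in a tree have bounded length. So the compression $M_\perp$ of $M$ to $\mathcal P^\perp$ is nilpotent, and it remains so when the weights $g_B$ are inserted.

Take the Schur complement of $I-\operatorname{diag}(g_B)M$ onto $\mathcal P$. The eliminated block has determinant $1$. Exactly one non-backtracking route through the tree enters at $\beta$ and leaves at $\alpha\ne\beta$, and none does when $\alpha=\beta$. By the chain rule, that route contributes $g_{\alpha\beta}K_{\alpha\beta}$. This proves the formula for $\Delta$.

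At $\lambda=0$, the same computation shows that the Schur complement of $\sigma(I-M)$ is $\sigma-K$. The operators $\sigma(I-tM_\perp)$, for $0\le t\le1$, are Hermitian and invertible. They therefore all have excess $0$. Additivity of inertia and Lemma 5.2 give the formula for the index. ∎

### Proof of Lemma 6.2

Prescribe the arguments of the coefficients:

$$
\arg p_l=\pi\ \ (l<k),\qquad \arg p_k=\tfrac{2\pi}3,\qquad \arg p_{k+1}=\tfrac\pi3,\qquad \arg p_l=0\ \ (l\ge k+2).
$$

Start from $p_0=-1$ and add one term at a time. If $|p_{l+1}|$ is small enough, the existing zeros stay in the open left half-plane. The new zero is $-(1+o(1))\,p_l/p_{l+1}$. It has negative real part because consecutive arguments differ by at most $\pi/3$. ∎

### Proof of Theorem 6.3

Put $n=k+2$. We construct a model in which a factor of $\Delta$ has a zero of order $2n$ at the origin. We then split that zero according to Lemma 6.2.

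**Step 1: choice of ports.** Take a cycle with $\delta_k\ne0$ and a spanning tree containing all its edges except one, $e_1$. Let $e_2$ be any other edge outside the tree. Let $\gamma_s$ be the fundamental cycle of $e_s$, oriented to cross $e_s$ from $Y_s$ to $X_s$.

Exchanging $X_2$ and $Y_2$ reverses $\gamma_2$, so we may assume $\delta_k(\gamma_1)+\delta_k(\gamma_2)\ne0$. Near $\lambda=0$, put

$$
\ell_s(\lambda)=\frac12\sum_{B\in\gamma_s}\log\frac{g_B}{g_{\bar B}}
=\sum_{l\ge1}\frac{(-\lambda)^l}{2l}\,\delta_l(\gamma_s).
$$

Then $\ell_s=O(\lambda^k)$, and $\ell_1+\ell_2$ vanishes to order exactly $k$.

**Step 2: a family of laws.** We denote the variable at each port by the name of the port. First work on the five-cycle $\mathbb Z_5$, with $X_1,X_2$ independent and uniform. Given these, draw $Y_1$ and $Y_2$ independently as follows. With probability $p$, choose uniformly among the points that minimize the larger of the distances to $X_1$ and $X_2$. Otherwise choose uniformly in $\mathbb Z_5$.

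In the first case, $Y_s-X_t$ is $0$ with probability $2/5$ and each of $\pm1$ with probability $3/10$. So the Fourier coefficients of $Y_s-X_t$ are

$$
\theta(0)=1,\qquad \theta(a)=\tfrac p5\bigl(2+3\cos\tfrac{2\pi a}5\bigr)\quad(a\ne0).
$$

Since $2+3\cos(2\pi/5)>5/2$, we can choose $p<1$ with $\theta(\pm1)=1/2$. Then $|\theta(\pm2)|<1/4$.

Take $nr$ independent copies. This gives a strictly positive law on $E^4$ with uniform marginals, where $E=\mathbb Z_5^{nr}$. The characters of $E$ diagonalize all the $K_{\alpha\beta}$, and $K_{X_1X_2}=0$. There are two kinds of nontrivial characters.

- On the coordinate characters $\chi_l(x)=e^{2\pi\mathrm ix_l/5}$ and their conjugates, $K_{Y_sX_t}=1/2$ and $K_{Y_1Y_2}=d$, where $d=\mathbb E\,|\mathbb E[\chi_l(Y_1)\mid X_1,X_2]|^2>0$.
- On all others, $K_{Y_sX_t}$ is a real number $\theta$ with $|\theta|\le1/4$.

Divide the coordinates into $r$ groups of size $n$. Let $A$ and $V=V^*$ be $n\times n$ matrices. For each group, add the following function to the density with respect to the uniform law:

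$$
\sum_{s,t}\operatorname{Re}\sum_{l,l'}A_{ll'}\,\chi_l(Y_s)\overline{\chi_{l'}(X_t)}
+2\operatorname{Re}\sum_{l,l'}V_{ll'}\,\chi_l(X_1)\overline{\chi_{l'}(X_2)}.
$$

For small $A$ and $V$, this gives a strictly positive law $\mu$ with uniform marginals. On the span $W$ of the coordinate characters of one group,

$$
K_{Y_sX_t}=\tfrac12(I+A),\qquad K_{X_1X_2}=V,\qquad K_{Y_1Y_2}=dI.
$$

On $\overline W$ the matrices are conjugated. The other characters are unaffected.

Apply Lemma 6.1 to $\mu$. Define the $2\times2$ matrices

$$
\Lambda_+=\tfrac12(g_{Y_sX_t})_{s,t},\qquad
\Lambda_-=\tfrac12(g_{X_sY_t})_{s,t},
$$

$$
U_+=\begin{pmatrix}0&g_{Y_1Y_2}\\ g_{Y_2Y_1}&0\end{pmatrix},\qquad
U_-=\begin{pmatrix}0&g_{X_1X_2}\\ g_{X_2X_1}&0\end{pmatrix}.
$$

At $\lambda=0$, both $\Lambda_\pm$ equal the projection $\Pi=\frac12\mathbf 1\mathbf 1^{\mathsf T}$, and both $U_\pm$ exchange the two coordinates. Each $W$ contributes to $\Delta$ the factor

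$$
D(\lambda)=\det\begin{pmatrix}
I-\Lambda_+\otimes(I+A)&-d\,U_+\otimes I\\
-U_-\otimes V&I-\Lambda_-\otimes(I+A^*)
\end{pmatrix}. \tag{4}
$$

Each $\overline W$ contributes $\overline{D(\bar\lambda)}$.

Every other character contributes $\det(I-2\theta\Lambda_+)\det(I-2\theta\Lambda_-)$. This has no zero in $\mathcal U$, because $|g_B|\le1$ there. On such a character, $\sigma-K$ is nondegenerate and its form vanishes on the two $X$-components, so its excess is $0$.

It remains to choose $A$ and $V$ so that $D$ has no zero in $\mathcal U$ and $\sigma-K$ has excess $1$ on $W^4$.

**Step 3: the effect of the imbalance.** Near $\lambda=0$, let $f_\pm$ be the simple eigenvalue of $\Lambda_\pm$ close to $1$, with spectral projection $\Pi_\pm$. Since every $g_{\alpha\beta}'(0)<0$, we have $f_\pm'(0)=\operatorname{tr}(\Pi\Lambda_\pm'(0))<0$. Therefore

$$
\phi_\pm:=1/f_\pm-1=\tau_\pm\lambda+O(\lambda^2),\qquad \tau_\pm>0.
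$$

We claim:

**(a)** For all $A$ and $V=V^*$, the Taylor coefficients of $D$ of order less than $k$ are real.

**(b)** The difference $\phi_+-\phi_-$ vanishes to order exactly $k$.

Put $\hat g_B=\sqrt{g_Bg_{\bar B}}$. Choose analytic $h_v$ with $h_v(0)=1$ and $g_{u\to v}=\hat g_{u\to v}h_v/h_u$ on tree edges. Write $\hat g_\alpha$ for the value of $\hat g$ on the chord of $\alpha$, and put

$$
w_\alpha=h_{v(\alpha)}\,\hat g_\alpha^{1/2},\qquad \ell_{Y_s}=\ell_s,\qquad \ell_{X_s}=-\ell_s.
$$

Multiplying along the route from $\beta$ to $\alpha'$ gives

$$
g_{\alpha\beta}=e^{\ell_\alpha}\,\tilde g_{\alpha\beta}\,\frac{w_{\alpha'}}{w_\beta},
\qquad
\tilde g_{\alpha\beta}=(\hat g_\alpha\hat g_\beta)^{1/2}\prod_{\text{tree path}}\hat g_B=\tilde g_{\beta\alpha}.
$$

The factors $w$ are removed by a similarity. Hence, modulo $\lambda^k$, $D$ equals $\pm\det\bigl(\sigma-(\tilde g_{\alpha\beta}K_{\alpha\beta})\bigr)$ on $W^4$. This matrix is Hermitian for real $\lambda$, which proves (a).

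The same similarity turns $\Lambda_+$ into $e^{\ell}S$ and $\Lambda_-$ into $e^{-\ell}S^{\mathsf T}$, where

$$
\ell=\operatorname{diag}(\ell_1,\ell_2),\qquad S=\tfrac12(\tilde g_{Y_sX_t})_{s,t}=\Pi+O(\lambda).
$$

Let $f_0$ be the eigenvalue of $S$ near $1$. First-order perturbation gives

$$
f_\pm=f_0\pm\tfrac12(\ell_1+\ell_2)+O(\lambda^{k+1}).
$$

With Step 1, this proves (b).

**Step 4: the degenerate model and its derivatives.** Let $A_0$ be a positive multiple of the $n\times n$ nilpotent Jordan block. Choose it small enough that $\mu>0$ near $(A,V)=(A_0,0)$. At this point, (4) equals

$$
D_0=\bigl[\det(I-\Lambda_+)\det(I-\Lambda_-)\bigr]^n=(\tau_+\tau_-)^n\lambda^{2n}+O(\lambda^{2n+1}).
$$

On $\mathcal U\setminus\{0\}$ every $|g_B|<1$. The absolute row sums of $\Lambda_\pm$ are then below $1$, so $D_0\ne0$ there.

The $n^2$ matrices $A_0^a(A_0^*)^b$, for $0\le a,b<n$, are linearly independent. Indeed, those with a given $a-b$ lie on one diagonal and have strictly nested nonempty supports. We may therefore use

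$$
q_{ab}=\operatorname{tr}\bigl(VA_0^{\,n-1-a}(A_0^*)^{n-1-b}\bigr)
$$

as coordinates for $V$. The matrix $V$ is Hermitian exactly when $q_{ba}=\overline{q_{ab}}$, and conjugating $q$ conjugates $V$.

For small $\lambda\neq0$, the inverses of the diagonal blocks of (4) at $A=A_0$ are $\sum_{a<n}P_{+,a}\otimes A_0^a$ and $\sum_{b<n}P_{-,b}\otimes(A_0^*)^b$, where

$$
P_{\pm,a}=\Lambda_\pm^a(I-\Lambda_\pm)^{-a-1}=\frac{\Pi_\pm}{(1-f_\pm)\,\phi_\pm^{a}}+O(1).
$$

By a Schur complement, the part of $D$ linear in $V$ is $-\sum_{a,b}q_{ab}v_{ab}$, with

$$
v_{ab}=d\,D_0\operatorname{tr}\bigl(P_{-,n-1-b}\,U_-\,P_{+,n-1-a}\,U_+\bigr)
=u\,\phi_+^a\phi_-^b+O\bigl(\lambda^{\,n+\min(a,b)}\bigr). \tag{5}
$$

Here

$$
u=\frac{d\,D_0\operatorname{tr}(\Pi_-U_-\Pi_+U_+)}{(1-f_+)(1-f_-)(\phi_+\phi_-)^{n-1}}
$$

is analytic at $0$, with $u(0)=d$. Each $v_{ab}$ has real Taylor coefficients and vanishes to order exactly $a+b$.

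Now introduce real parameters $\xi_0,\dots,\xi_{2n-1},\eta_1,\eta_2$ as follows.

- For $l\le2n-2$ and $(a,b)=(\lfloor l/2\rfloor,\lceil l/2\rceil)$, set $\operatorname{Re}q_{ab}=\operatorname{Re}q_{ba}=\xi_l$.
- For $l=1,2$, set $\operatorname{Im}q_{l0}=-\operatorname{Im}q_{0l}=\eta_l$.
- Set all other real and imaginary parts to $0$, and put $A=A_0+\xi_{2n-1}I$.

At the origin of the parameters, $\partial D/\partial\xi_l$ has real coefficients and vanishes to order exactly $l$. For $l\le2n-2$, this follows from (5). For $l=2n-1$, the derivative is $-nD_0\,(\phi_+^{-1}+\phi_-^{-1}+O(1))$. Also,

$$
\frac{\partial D}{\partial\eta_l}=-\mathrm i\,(v_{l0}-v_{0l})=-\mathrm i\,u\,(\phi_+^l-\phi_-^l)+O(\lambda^n).
$$

This has imaginary coefficients. By (b) and $n=k+2$, it vanishes to order exactly $k+l-1$.

Write $D=\sum_lc_l(\xi,\eta)\lambda^l$. We have shown that the map

$$
\Psi(\xi,\eta)=\bigl(\operatorname{Re}c_0,\dots,\operatorname{Re}c_{2n-1},\ \operatorname{Im}c_k,\ \operatorname{Im}c_{k+1}\bigr)
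$$

vanishes at $0$ and has a block diagonal derivative there, with invertible triangular blocks. So $\Psi$ is a local diffeomorphism.

Moreover, $c_l(\xi,-\eta)=\overline{c_l(\xi,\eta)}$, so $\operatorname{Im}c_l$ vanishes when $\eta=0$. Together with the invertibility of the $\eta$-block, this gives, near the origin,

$$
|\operatorname{Im}c_l|=O(|\eta|),\qquad |\eta|=O\bigl(|\operatorname{Im}c_k|+|\operatorname{Im}c_{k+1}|\bigr). \tag{6}
$$

**Step 5: splitting the zero.** Take $P$ from Lemma 6.2 with degree $2n$, scaled so that $p_{2n}=(\tau_+\tau_-)^n$. For small $\epsilon>0$, use $\Psi^{-1}$ to choose parameters, tending to $0$ with $\epsilon$, such that

$$
\operatorname{Re}c_l=\epsilon^{2n-l}\operatorname{Re}p_l\quad(l<2n),
\qquad
\operatorname{Im}c_l=\epsilon^{2n-l}\operatorname{Im}p_l\quad(l=k,k+1).
$$

For $l<k$, we have $\operatorname{Im}c_l=0$ by (a). For $k+2\le l<2n$, (6) gives $\operatorname{Im}c_l=O(\epsilon^{2n-k-1})=o(\epsilon^{2n-l})$. Finally, $c_{2n}\to p_{2n}$, and Cauchy's estimates bound the higher coefficients uniformly in $\epsilon$. Hence

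$$
\epsilon^{-2n}D(\epsilon z)\longrightarrow P(z)
$$

uniformly on compact sets. By Rouché's theorem, $D$ has $2n$ zeros $\epsilon z_l+o(\epsilon)$, where the $z_l$ are the zeros of $P$. They lie in the open left half-plane.

Fix a small closed disc about $0$ in which $D_0$ has no other zero. For small $\epsilon$, $D$ has exactly $2n$ zeros in this disc, so we have found all of them. On the part of $\mathcal U$ outside the disc, $|D_0|$ is bounded below, since $D_0\to1$ at infinity. There $D\to D_0$ uniformly, since $|g_B|\le1$. So $D$ has no zero in $\mathcal U$, and $R(M-I)$ is Hurwitz.

**Step 6: the index.** Split $W^4$ into its symmetric and antisymmetric parts under exchange of the two chords. On these parts, $\sigma-K$ is respectively

$$
\begin{pmatrix}-V&-A^*\\-A&-dI\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}V&I\\ I&dI\end{pmatrix}.
$$

For small $V$, the second matrix has excess $0$. By a Schur complement, the excess of the first is the number of negative eigenvalues of $A^*A-dV$. This number is at most $1$, because $A^*A-dV$ is close to $A_0^*A_0$, which has $n-1$ positive eigenvalues. The same splitting in (4) gives

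$$
\det(A^*A-dV)\,\det(I-dV)=D(0)=\epsilon^{2n}p_0<0.
$$

So the number is exactly $1$. Each of the $2r$ spaces $W$ and $\overline W$ contributes excess $1$, and $\operatorname{ind}(m)=2r$. Since $\Delta(0)\ne0$, the fixed point is nondegenerate by Lemma 5.2. ∎

The conclusions persist under small changes of the tables. In particular, every table can be made to depend on all of its variables.

### Proof of Theorem 2.1

At a stable steady state, $R(M-I)$ is Hurwitz by Theorem 4.1. It is a real operator, so $\det(I-M)>0$. By Lemma 5.2, the Hessian is nondegenerate and $(-1)^{\operatorname{ind}(m)}=\operatorname{sign}\det(I-M)$. The index is therefore even.

Constant tables give $\Delta\equiv1$ and a positive definite Hessian. So index $0$ always occurs, by Theorem 4.1(3).

Suppose $\beta_1\le1$. Since $C$ is positive definite, $\|C^j_{ii'}\|<1$ for $i\neq i'$. Closed non-backtracking walks can only run around the unique cycle, if there is one. Hence $M$ has spectral radius below $1$. Then $\sigma(I-tM)$ is invertible for $0\le t\le1$, and the index is $0$.

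If (R2) holds, Theorem 5.3 forces index $0$. In the remaining case, Theorems 6.3 and 4.1(3) realize every positive even index. ∎

### Proof of Corollary 6.4

The Jacobian of the iteration is $I+R(M-I)$. If its spectral radius is below $1$, then $R(M-I)$ is Hurwitz, so the restrictions on the index carry over. Constant tables again give a stable fixed point of index $0$.

For the construction, replace $\mathcal U$ by $\mathcal U'=\{|1+\lambda|\ge1\}$. On $\mathcal U'$,

$$
|\rho_B+\lambda|\ge|1+\lambda|-(1-\rho_B)\ge\rho_B,
$$

with equality throughout only at $\lambda=0$. So $|g_B|<1$ on $\mathcal U'\setminus\{0\}$, and the points $-\rho_B$ lie outside $\mathcal U'$. For small $\epsilon$, the zeros $\epsilon z_l+o(\epsilon)$ also lie outside $\mathcal U'$. The proof of Theorem 6.3 now applies unchanged. ∎

## C. Examples

The first example illustrates Theorem 4.1. The second gives a stable saddle that can be checked by hand.

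**Example C.1 (No steady state, or several).** Take four binary variables, with a constant factor on each triple. Every node has degree $3$, and the BP fixed point is unique. Set $T_B=1$, and choose $\kappa_B$ so that every $c_B$ equals $c$. The iteration for the least solution of (2) reduces to $z\mapsto1+cz^2$. For $c>1/4$, there is no positive steady state. For $c<1/4$, there are at least two.

**Example C.2 (A stable saddle on two triangles).** Take five variables with states in $\mathbb Z_3$, forming two triangles $\gamma_1,\gamma_2$ that share one variable. Orient each triangle. On its three edges, put the pairwise tables

$$
\psi(a,a')=1+2\operatorname{Re}\bigl(w\,e^{2\pi\mathrm i(a'-a)/3}\bigr),
\qquad w=0.9,\ \ 0.9,\ \ u_s/0.81,
$$

where $u_1=1/2$ and $u_2=(2+\mathrm i)/5$. All entries are positive. The CRN has $24$ bundles and $96$ species, and the uniform messages form a BP fixed point.

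*Characteristic function.* The two nontrivial characters of $\mathbb Z_3$ contribute conjugate factors to $\Delta$. Put

$$
a_s=u_s\prod_{B\in\gamma_s}g_B,\qquad b_s=\bar u_s\prod_{B\in\gamma_s}g_{\bar B}.
$$

Eliminating all messages except the four that enter the shared variable gives the factor

$$
D=(1-a_1)(1-b_1)(1-a_2)(1-b_2)-(a_1+b_1-2a_1b_1)(a_2+b_2-2a_2b_2).
$$

Since $D(0)=-1/10$, each character has odd excess, and the two excesses are equal. By Lemma 5.2, the fixed point is a nondegenerate saddle. With a common recycling rate, it is unstable.

*Unbalanced rates.* We use nested time scales, following Fisher & Fuller (1958). Choose one bundle in each of $\gamma_1,\gamma_2,\bar\gamma_1,\bar\gamma_2$, and give these the rates $\epsilon,\epsilon^2,\epsilon^3,\epsilon^4$. Give all other bundles rate $1$.

Let $D^{(l)}$ be the value of $D$ when the first $l$ of $a_1,a_2,b_1,b_2$ take their values at $\lambda=0$ and the rest are $0$.

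| $l$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $D^{(l)}$ | $1$ | $\frac12$ | $\frac{1-2\mathrm i}{10}$ | $\frac{-1-3\mathrm i}{20}$ | $-\frac1{10}$ |
| $D^{(l)}/D^{(l-1)}$ | | $\frac12$ | $\frac{1-2\mathrm i}5$ | $\frac{1-\mathrm i}2$ | $\frac{1-3\mathrm i}5$ |

Every closed non-backtracking walk contains a slow bundle. Hence, as $\epsilon\to0$, twenty of the $24$ eigenvalues belonging to this character tend to $-1$. For $l=1,\dots,4$,

$$
D(\epsilon^lz)\longrightarrow\frac{zD^{(l-1)}+D^{(l)}}{1+z}
$$

locally uniformly away from $z=0,-1$. So the other four eigenvalues are

$$
-\epsilon^l\bigl(D^{(l)}/D^{(l-1)}+o(1)\bigr).
$$

All four ratios in the table have positive real part. By Theorem 4.1, for small $\epsilon$ and large production constants, this saddle is a stable steady state of the network.
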